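# On Continuous Design of Sufficiently Rich Multisines for Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a known stable, reachable linear system of order $n$ can be made persistently exciting with $\lceil n/2\rceil$ sinusoids. We ask how many are needed if their frequencies, amplitudes and phases must be computed from the system matrices by a rule with $N$ continuous branches. For two-input systems, the answer is exactly $\lceil n/2\rceil+\lfloor n/(2N)\rfloor$. Thus, a continuous rule that knows the system needs as many sinusoids as a fixed input that ignores it. For $m\ge3$ inputs and rules independent of the state coordinates, one branch needs exactly $\lceil nm/2\rceil$ sinusoids. For such rules and $n\ge2$, the excess over $\lceil n/2\rceil$ with $N$ branches is of order $n(m-1)/N$, up to rounding. The results hold in discrete and continuous time and extend to the state-input regressor.

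**Index Terms.** Persistent excitation, sufficient richness, experiment design, families of linear systems, topological complexity.

## I. Introduction

Persistent excitation (PE) has been the standard hypothesis for exponential parameter convergence since the 1970s [1], [2]. An input that makes a regressor PE is called sufficiently rich (SR), and the usual SR inputs are sums of sinusoids.

For stable, reachable systems with $n$ states and $m$ inputs, Borghesi, Baroncini, Carnevale, Bosso and Notarstefano [3] consider the stack of $n$ shifts, or derivatives, of the input. For PE of the state, it is necessary that this stack excite $n$ directions and sufficient that it excite all $nm$. They argue by examples that their conditions cannot be improved without more knowledge of the system.

We ask what such knowledge is worth when it has to be used continuously. This is the situation of a probing signal that is scheduled on an operating point or retuned from a moving estimate. We first review three related lines of work.

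*1) Counting frequencies:* For single-input systems, richness is a count of spectral lines [4] and does not depend on the system [2]. Multi-input sufficient conditions appear in [5], [6], and the least richness for a given model structure is studied in [7]. These works concern one system, or one input for a whole class.

*2) Using knowledge of the system:* On finite horizons, the inputs that work for every controllable system are exactly those of Willems' lemma [8]. Less excitation can suffice with online measurements [9] or prior knowledge [10]. These results do not address continuity of the map from systems to inputs.

*3) Families of systems:* Multi-input reachable pairs have no continuous canonical form [11]. For even $n$, this rules out a continuous, coordinate-independent choice of only $n/2$ sinusoids, because the responses would form a canonical basis. This is the closest earlier obstruction known to us. Heymann's reduction to a single input also fails for real parametrized families [12].

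*Contribution:* We measure the discontinuity of a design by its number of continuous branches, as is done for algorithms and motion planners in [13], [14]. **(i)** For two inputs, we determine the exact trade-off between branches and sinusoids for every order, even for designs that depend on the state coordinates. **(ii)** For more inputs and coordinate-independent designs, we determine it exactly when the number of branches is a power of two dividing $m-1$, which includes one branch. In the other cases with $n\ge2$, we determine it up to a constant factor and rounding.

The obstruction in [11] is the nontriviality of the state bundle, and it disappears once coordinates are given. For (i) we therefore use a different invariant, which is a loop of real planes attached to the interconnection of the system and the signal generator. Its ingredients come from the Hermann–Martin bundle [15], Helmke's cell decomposition [16], and the relation between bundles and loops in symmetric spaces [17].

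Section II formulates the problem, Section III states the results, and Section IV gives examples. The proofs are collected in the Appendix.

*Notation:* The imaginary unit is $\mathrm i$, and $\operatorname{adj}$ is the adjugate. We write DT and CT for discrete and continuous time. Cohomology has rational coefficients unless stated otherwise.

## II. Preliminaries and Problem Setup

### A. Preliminaries

Fix $n,m\ge1$ and one of the models
$$x_{t+1}=Ax_t+Bu_t,\qquad \dot x=Ax+Bu .$$
Let $\mathbb L\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ be the set of reachable pairs $\Sigma=(A,B)$ with $A$ Schur (DT) or Hurwitz (CT).

The regressor is either $y=x$, in which case we set $\delta=0$, or $y=(x,u)$, in which case $\delta=1$. Its dimension is $p=n+\delta m$, and its transfer matrix is, respectively,
$$G(z)=(zI-A)^{-1}B,\qquad G(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I_m\end{bmatrix}.$$

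**Definition 1 (PE and SR [3]).** A bounded signal $y$ is PE if, for some $T,\alpha>0$, the sum (DT) or integral (CT) of $yy^\top$ over every window $[t,t+T]$ is at least $\alpha I$. An input is SR for $\Sigma$ if the resulting regressor is PE. □

By stability, the initial state plays no role.

### B. Multisines and Sufficient Richness

A *multisine with $\rho$ sinusoids* is an input
$$u(t)=\sum_{j=1}^{\rho}\operatorname{Re}\big(v_je^{\mathrm i\omega_jt}\big),\qquad \omega_j\in\mathbb R,\quad v_j\in\mathbb C^m. \tag{1}$$
Amplitudes may vanish, and frequencies may vanish or coincide. Put $\lambda_j=e^{\mathrm i\omega_j}$ (DT) or $\lambda_j=\mathrm i\omega_j$ (CT), and $g_j=G(\lambda_j)v_j$.

We say that $(\lambda,v)$ *spans* if the real and imaginary parts of the $g_j$ span $\mathbb R^p$. Equivalently, no nonzero real $c$ has $c^\top g_j=0$ for all $j$. This is an open condition, and we use it for arbitrary complex $\lambda_j$ outside the spectrum of $A$. The next two lemmas are standard in substance.

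**Lemma 1.** Let $\Sigma\in\mathbb L$.

- i) If (1) is SR, then the vectors $\operatorname{Re}g_j$, together with those $\operatorname{Im}g_j$ for which $\lambda_j\notin\mathbb R$, span $\mathbb R^p$. In particular, $\rho\ge\lceil p/2\rceil$.
- ii) If the $\lambda_j$ are distinct with positive imaginary parts and $(\lambda,v)$ spans, then (1) is SR. □

**Lemma 2.** There is a single multisine with
$$\rho_{\rm u}:=\lceil (n+\delta)m/2\rceil$$
sinusoids that is SR for all $\Sigma\in\mathbb L$. □

Both are proved in Appendix VI-B.

### C. Problem Statement

**Definition 2 (Design).** A *design with $N$ branches and $\rho$ sinusoids* consists of open sets $U_1,\dots,U_N$, possibly empty, covering $\mathbb L$, and of continuous maps
$$U_a\ni\Sigma\longmapsto(\omega,v)\in\mathbb R^\rho\times(\mathbb C^m)^\rho,\qquad a=1,\dots,N,$$
such that (1) is SR for $\Sigma$. The design is *invariant* if each $U_a$ is a union of similarity classes and its map is constant on these classes. □

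Invariance means that the input does not depend on the state coordinates. A list of $N$ fixed inputs with distinct frequencies as in Lemma 1 ii), one of which is SR for each system, is an invariant design.

Let $\rho_N$ be the least number of sinusoids of a design with $N$ branches, and let $\rho_N^{\rm inv}$ be the least number for invariant designs. By the two lemmas,
$$\lceil p/2\rceil\le\rho_N\le\rho_N^{\rm inv}\le\rho_{\rm u}.$$
For $m=1$ these numbers coincide. Our aim is to locate $\rho_N$ and $\rho_N^{\rm inv}$ for $m\ge2$.

## III. Main Results

The theorems hold in both time domains and for both regressors.

### A. Two-Input Systems

**Theorem 1 (Exact trade-off).** Let $m=2$. For all $n,N\ge1$,
$$\rho_N=\rho_N^{\rm inv}=\Big\lceil\frac p2\Big\rceil+\Big\lfloor\frac{n}{2N}\Big\rfloor .$$
□

The upper bound is proved in Appendix VI-C. With $r$ extra sinusoids, one branch can serve $r+1$ consecutive values of the smaller controllability index.

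The lower bound is proved in Appendix VI-D, along the following lines.

1. The interconnection of the system and a generator of order $2\rho$ defines a loop of real planes in $\mathbb C^2$.
2. Where the steady-state map is onto, this loop comes from a system of order $2\rho-p$ living on its kernel. Such systems carry no cohomology above degree $2\rho-p$.
3. On a suitable family of $(A,B)$, the loops carry a nonzero product of total degree $n-1$. If there are too few branches, this product splits into factors each vanishing on one branch, which is impossible.

**Remark 1.** Theorem 1 gives $\rho_1=\rho_{\rm u}$, so exact knowledge of $(A,B)$ saves no sinusoid if it is used continuously. The minimum $\lceil p/2\rceil$ requires exactly $\lfloor n/2\rfloor+1$ branches, which is the number of possible pairs of controllability indices. □

### B. Systems with Any Number of Inputs

**Theorem 2 (Sufficient number of sinusoids).** For all $n,m,N\ge1$,
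$$\rho_N^{\rm inv}\le\Big\lceil\frac12\Big(p+\Big\lfloor\frac{n(m-1)}N\Big\rfloor\Big)\Big\rceil. \tag{2}$$
If the eigenvalues of $A$ are confined to a compact subset of the stability region, then $N$ fixed multisines of this size suffice. □

The proof is in Appendix VI-E. A dimension count handles nilpotent pairs, and a change of time scale extends the construction to all systems.

**Theorem 3 (Necessary number of sinusoids).** For all $n,m,N\ge1$, the following holds.

- i) $\displaystyle \rho_N^{\rm inv}\ge\Big\lceil\frac p2\Big\rceil+\Big\lfloor\frac1N\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{m-1}2\Big\rfloor\Big\rfloor$.
- ii) If $N\in\{1,2,4,8,\dots\}$, then $\displaystyle \rho_N^{\rm inv}\ge\Big\lceil\frac12\Big(p+n\Big\lfloor\frac{m-1}N\Big\rfloor\Big)\Big\rceil$. □

The proof, in Appendix VI-F, uses characteristic classes of the state bundle.

### C. A Discussion on the Value of Knowing the System

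**Corollary 1.** Equality holds in (2) whenever $N$ is a power of two dividing $m-1$. In particular, $\rho_1^{\rm inv}=\rho_{\rm u}$. Moreover, for $n,m\ge2$ and all $N$,
$$\Big\lfloor\frac{n(m-1)}{9N}\Big\rfloor\le\rho_N^{\rm inv}-\Big\lceil\frac p2\Big\rceil\le\Big\lceil\frac{n(m-1)}{2N}\Big\rceil .$$

*Proof.* The equalities follow from (2), Theorem 3 ii), and $p+n(m-1)=(n+\delta)m$. The upper estimate follows from (2). The lower one follows from Theorem 1 if $m=2$. If $m\ge3$, use Theorem 3 i) and $\lfloor l/2\rfloor\ge l/3$ for $l\ge2$. ∎

**Remark 2.** Invariance cannot be dropped from Theorem 3 in general. Take $y=x$ and $u=B^\top u'$, where $u'$ is the input of Lemma 2 for $n$ channels. Since $(A,BB^\top)$ is reachable, $\rho_1\le\lceil n^2/2\rceil$ for every $m$. In the other direction, restricting a design to matrices $B$ that vanish outside their first two columns shows that
$$\rho_N\ge\lceil n/2\rceil+\lfloor n/(2N)\rfloor$$
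for $y=x$ and every $m\ge2$. □

## IV. Examples

### A. One Sinusoid Cannot Be Tuned Continuously

Take CT, $y=x$, and
$$A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\ \cos\vartheta&\sin\vartheta\end{bmatrix},\qquad 0\le\vartheta\le\pi .$$
Suppose one sinusoid, continuous in $\vartheta$, is SR along this path. By Lemma 1, neither $\omega$ nor $\Delta=\det[\operatorname{Re}g,\operatorname{Im}g]$ vanishes. If $\bar a$ is the modulus of the first entry of $v$, then
$$\Delta=\pm\frac{\bar a^2\,\omega}{(1+\omega^2)(4+\omega^2)},$$
with the plus sign at $\vartheta=0$ and the minus sign at $\vartheta=\pi$. This contradicts continuity.

### B. Two Branches Remove the Obstruction

For any CT system with $n=m=2$ and $B=[b_1,b_2]$, take $\omega=1$ and $v=(1,\pm\mathrm i)^\top$. Direct expansion gives
$$|\det(\mathrm iI-A)|^2\,\Delta_\pm=-\det[b_1,Ab_1]-\det[b_2,Ab_2]\pm(1+\det A)\det B .$$
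Stability gives $\det A>0$. If both determinants vanish, then $B$ has rank one and its range is $A$-invariant, contradicting reachability. Hence one of the two inputs $(\cos t,\pm\sin t)$ is always SR.

### C. Seven States and Three Inputs

The examples of [3] have $n=7$, $m=3$ and $y=(x,u)$, and one of them is excited with five sinusoids. For this class, Corollary 1 gives $\rho_1^{\rm inv}=12$ and $\rho_2^{\rm inv}=9$. By Theorems 2 and 3, the least number of branches of an invariant design with five sinusoids lies between $4$ and $15$.

## V. Conclusions

For stable, reachable two-input systems, we found exactly how many branches a design needs in order to save a given number of sinusoids. For invariant designs with more inputs, we showed that a continuous rule saves none, and we found the order of the trade-off for $n\ge2$. For $m\ge3$, we have not determined $\rho_N^{\rm inv}$ for general $N$, nor the order of $\rho_N$.

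## VI. Appendix

### A. Results Used in the Proofs

A *family* over a space is a real vector bundle $X$ with bundle maps $A:X\to X$ and $B:\mathbb R^m\to X$ that form a reachable pair at each point.

**(T1)** If open sets $V_1,\dots,V_N$ cover a space and a cohomology class $\gamma_a$ vanishes on $V_a$ for each $a$, then $\gamma_1\cdots\gamma_N=0$. This holds over any coefficient ring (see, e.g., [14]).

**(T2)** The similarity classes of reachable pairs, stable or not, form a manifold $\mathcal M_{n,m}$ of dimension $nm$. It carries a family from which every family is obtained by pullback [11].

**(T3)** *Hermite form* [16], [18]. Let $b_l$ be the columns of $B$, and let $d_1+\dots+d_l$ be the dimension reachable from the first $l$ inputs. The vectors $A^hb_l$, $h<d_l$, form a basis. For fixed $(d_l)$, the coordinates of each $A^{d_l}b_l$ in the first $l$ blocks are free and complete invariants. They parametrize a cell of dimension $n+\sum_l(d_1+\dots+d_{l-1})$. The matrix $A$ is nilpotent exactly when the $n$ coordinates in the diagonal blocks vanish.

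**(T4)** A reachable two-input pair has controllability indices $\nu_1\ge\nu_2\ge0$ with sum $n$. One has $\nu_2\ge\sigma$ exactly when $R_\sigma=[B,\dots,A^{\sigma-1}B]$ has rank $2\sigma$. There is a nonsingular real polynomial matrix $D$, with column degrees $\nu_1,\nu_2$, such that $(zI-A)^{-1}BD(z)$ is polynomial [18].

We need one consequence (cf. [16]):
$$H^d(\mathcal M_{\kappa,2})=0\qquad\text{for } d>\kappa. \tag{3}$$
Indeed, the closed sets $\{d_1\le l\}$ filter $\mathcal M_{\kappa,2}$ with successive differences $\mathbb R^{\kappa+l}$. Compactly supported cohomology with coefficients in the orientation system therefore vanishes below degree $\kappa$. Poincaré duality in dimension $2\kappa$ gives (3).

### B. Proof of Lemmas 1 and 2, and Passage from CT to DT

I) *Lemma 1.* Up to an exponentially decaying term, $y(t)=\sum_j\operatorname{Re}(g_je^{\mathrm i\omega_jt})$. If $\lambda_j$ is real, so is $e^{\mathrm i\omega_jt}$. Thus $y$ approaches the span of the vectors listed in i), which proves i).

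Under the hypotheses of ii), the average of $yy^\top$ over $[t,t+T]$ tends, uniformly in $t$ as $T\to\infty$, to $\frac12\sum_j\operatorname{Re}(g_jg_j^*)$. This matrix is positive definite.

II) *Lemma 2.* Let $h=n+\delta$. Take $\rho_{\rm u}$ frequencies as in Lemma 1 ii), and let $v_j=v(\lambda_j)$ with $v(z)=(1,z^h,\dots,z^{(m-1)h})^\top$.

For real $c\ne0$, the row $\det(zI-A)\,c^\top G(z)$ is polynomial of degree less than $h$, and it is nonzero by reachability. Its product with $v(z)$ is a nonzero real polynomial of degree less than $mh\le2\rho_{\rm u}$. It cannot vanish at all the $\lambda_j$ and $\bar\lambda_j$, so $(\lambda,v)$ spans.

III) *Upper bounds need only be proved in CT.* The map
$$(A,B)\mapsto(A_c,B_c)=\big((A+I)^{-1}(A-I),\,(A+I)^{-1}B\big)$$
is a homeomorphism from the DT class onto the CT class, and it commutes with similarity. For $\lambda=(1+z)/(1-z)$,
$$(\lambda I-A)^{-1}B=(1-z)(zI-A_c)^{-1}B_c=(I-A_c)(zI-A_c)^{-1}B_c-B_c .$$
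The first equality shows that spanning is preserved when $\delta=0$, and the second does so when $\delta=1$. Hence $\omega\mapsto2\arctan\omega$ turns a CT design with distinct positive frequencies into a DT design.

### C. Proof of Theorem 1: Upper Bound

We work in CT. Let $r=\lfloor n/(2N)\rfloor$. At most $N$ multiples $\sigma$ of $r+1$ lie in $[0,n/2]$. It suffices to build, for each of them, an invariant branch that contains all systems with $\sigma\le\nu_2\le\sigma+r$.

I) *Choice of the input.* If $\sigma=0$, put $H=I_2$. Otherwise, on the open set $\{\nu_2\ge\sigma\}$, put
$$Q=(R_nR_n^\top)^{-1},\qquad C=[0\;\;I_2](R_\sigma^\top QR_\sigma)^{-1}R_\sigma^\top Q,\qquad H(z)=C(zI-A)^{-1}B .$$
Then $H$ is continuous in $\Sigma$ and invariant under similarity. Since $CR_\sigma=[0\;\;I_2]$, we have $z^\sigma H(z)\to I_2$ as $z\to\infty$.

Let $v_0=(1,\mathrm i)^\top$. We use two groups of sinusoids:

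- $q_0=\sigma+r+\delta$ slow ones, with frequencies $\epsilon,2\epsilon,\dots,q_0\epsilon<1$ and amplitude $v_0$;
- $q_1=\lceil n/2\rceil-\sigma$ fast ones, with frequencies $l=1,\dots,q_1$ and amplitudes $\operatorname{adj}H(\mathrm il)\,v_0$.

The total is $\lceil p/2\rceil+r$.

Let $T_{\Sigma,\epsilon}$ send $c\in\mathbb R^p$ to the following numbers: the $q_1$ values $c^\top G(\mathrm il)\operatorname{adj}H(\mathrm il)v_0$, and the divided differences of $c^\top G(z)v_0$ at the nodes $\mathrm i\epsilon,\dots,\mathrm il\epsilon$, for $l=1,\dots,q_0$. For $\epsilon>0$, the input spans exactly when $T_{\Sigma,\epsilon}$ is injective. The map extends continuously to $\epsilon=0$, where the divided differences become the first $q_0$ Taylor coefficients.

II) *$T_{\Sigma,0}$ is injective if $\nu_2=\sigma+h$ with $0\le h\le r$.* Suppose $T_{\Sigma,0}c=0$. With $D$ as in (T4), write $c^\top GD=(f_1,f_2)$. These are real polynomials with $\deg f_l<\nu_l+\delta$.

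The Taylor coefficients of $c^\top G$ at $0$ are real. Therefore both entries of $c^\top G$ vanish there to order $q_0$, and so do $f_1$ and $f_2$. Since $q_0\ge\nu_2+\delta$, we get $f_2=0$.

The real polynomial matrix $\tilde H=HD$ is nonsingular, and its second column has degree at most $\nu_2-\sigma=h$. Moreover,
$$\det D\cdot c^\top G\operatorname{adj}H\,v_0=(f_1,0)\operatorname{adj}\tilde H\,v_0=f_1\,(\tilde H_{22}-\mathrm i\tilde H_{12}).$$
The last factor is nonzero and has at most $h$ zeros. So $f_1$ vanishes at no fewer than $q_1-h$ of the points $\mathrm il$, and at their conjugates. Counting the origin, $f_1$ has at least
$$q_0+2(q_1-h)\ \ge\ n-\sigma-2h+r+\delta\ \ge\ n-\sigma-h+\delta=\nu_1+\delta$$
zeros. Hence $f_1=0$. Thus $c^\top G\equiv0$, and $c=0$ by reachability.

III) *Choice of $\epsilon$.* Let $U$ be the set of systems with $\nu_2\ge\sigma$ and $T_{\Sigma,0}$ injective. It is open and invariant. Each point of its image in $\mathcal M_{n,2}$ has a neighborhood on which all $\epsilon$ in some interval $(0,\epsilon_0]$ are admissible. Averaging these constants with a partition of unity gives a continuous, invariant, admissible $\epsilon(\Sigma)$. Lemma 1 ii) completes the construction. ∎

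### D. Proof of Theorem 1: Lower Bound

Consider any design with $N$ branches and $\rho$ sinusoids, in either time domain. Put
$$\kappa=2\rho-p\ge0,\qquad r=\rho-\lceil p/2\rceil .$$
We must show that $N(r+1)>\lfloor n/2\rfloor$.

I) *A test family.* Let $k=\lfloor(n-1)/2\rfloor$. Put $Y=(\mathbb{CP}^1)^k$ if $n$ is odd, and $Y=S^1\times(\mathbb{CP}^1)^k$ if $n$ is even. Connect in parallel the following modes, whose eigenvalues are fixed, stable, nonzero and distinct.

- For each factor $\mathbb{CP}^1\ni[\zeta_0:\zeta_1]$, take a mode with state bundle $\mathcal O(2)\cong TS^2$. On it, $A$ is multiplication by a number with positive imaginary part, and the input row is $b=(\zeta_0^2,\zeta_1^2)$.
- Take a real scalar mode with $b=(1,0)$.
- If $n$ is even, take a real scalar mode with $b=(\cos\vartheta,\sin\vartheta)$, $\vartheta\in S^1$.

This is a reachable family of order $n$. Its state bundle is trivial, by repeated use of $TS^2\oplus\mathbb R\cong\mathbb R^3$. A trivialization gives a continuous map $Y\to\mathbb L$. Choose an open cover $V_1,\dots,V_N$ of $Y$ such that the compact set $\overline V_a$ is mapped into $U_a$.

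II) *The frequencies can be separated.* For small $\epsilon>0$, define
$$\Theta_j=\{j\epsilon+\mathrm i\alpha:\alpha>0\}\ \ \text{(CT)},\qquad \Theta_j=\{(1+j\epsilon)e^{\mathrm i\alpha}:0<\alpha<\pi\}\ \ \text{(DT)}.$$
These arcs are disjoint and contractible. They avoid the real axis and the stability region.

On $\overline V_a$, choose continuous $\lambda_j'\in\Theta_j$ tending uniformly to $\operatorname{Re}\lambda_j+\mathrm i|\operatorname{Im}\lambda_j|$ as $\epsilon\to0$. Put
$$v_j'=\operatorname{Re}v_j+\mathrm i\tanh(\operatorname{Im}\lambda_j/\epsilon)\operatorname{Im}v_j .$$
Then $(\lambda',v')$ spans on $\overline V_a$ for small $\epsilon$. Otherwise, take a convergent sequence of failures with $\epsilon\to0$. If $\lambda_j$ is nonreal at the limit point, $G(\lambda_j')v_j'$ tends to $g_j$ or $\bar g_j$. If it is real, the real part of this vector tends to $\operatorname{Re}g_j$. This contradicts Lemma 1 i). Fix one such $\epsilon$ for all branches and drop the primes.

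If $\delta=1$, append the constant block $(0_{2\times2},I_2)$ to the family. The result is reachable because $A$ is invertible, and its state transfer matrix is
$$z^{-1}\begin{bmatrix}A&B\\0&I\end{bmatrix}G(z).$$
Spanning is therefore unchanged. From now on, $(A,B)$ has order $p$ and $G=(zI-A)^{-1}B$.

III) *Loops of real planes.* Let $\Lambda=GL_2(\mathbb C)/GL_2(\mathbb R)$ be the space of real planes that span $\mathbb C^2$. Let $\Omega\Lambda$ be its space of loops based at $\mathbb R^2$.

The space $\Lambda$ retracts onto $U(2)/O(2)$, which $g\mapsto gg^\top$ identifies with the symmetric unitary matrices. Those of determinant one form a sphere $S^2$, and the universal cover is $\mathbb R\times S^2$. By the Hopf fibration, each component of $\Omega\Lambda$ is thus homotopy equivalent to $\Omega S^2\simeq S^1\times\Omega S^3$. Consequently, there are classes
$$\theta\in H^1(\Omega\Lambda),\qquad \eta\in H^2(\Omega\Lambda)$$
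that are nonzero on every essential (not null-homotopic) map from $S^1$ and from $S^2$, respectively.

For an orthogonal projector $P$ of rank one, put $M_P(\beta)=I-P+\beta P$. With $\alpha\in[0,\pi]$, the following two maps into $\Omega\Lambda$ are essential:
$$\mathbb{CP}^1\ni P\mapsto\big(\alpha\mapsto M_P(e^{2\mathrm i\alpha})\mathbb R^2\big),\qquad \mathbb{RP}^1\ni P\mapsto\big(\alpha\mapsto M_P(e^{\mathrm i\alpha})\mathbb R^2\big). \tag{4}$$
To see this, write
$$M_P(e^{2\mathrm i\alpha})=e^{\mathrm i\alpha}\big[\cos\alpha\,I+\mathrm i\sin\alpha\,(2P-I)\big].$$
For the first map, the bracket sweeps $SU(2)$ once, and $SU(2)\to SU(2)/SO(2)=S^2$ is the Hopf map. For the second, $gg^\top=M_P(e^{2\mathrm i\alpha})$, and the bracket sweeps $S^2$ once.

Let $\mathbb H$ be the closed upper half-plane together with $\infty$; it is a disc. A *framed pair* over a manifold $Z$ consists of:

- a complex rank-two bundle $\mathcal E$ on $Z\times\mathbb H$;
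- a real subbundle $\mathcal E_{\mathbb R}$ on $Z\times\partial\mathbb H$ whose complexification is $\mathcal E$;
- a frame of $\mathcal E_{\mathbb R}$ on $Z\times\{\infty\}$.

The frame extends to a frame of $\mathcal E$, uniquely up to homotopy. Reading $\mathcal E_{\mathbb R}$ in that frame gives a map $Z\to\Omega\Lambda$. Its homotopy class is compatible with isomorphisms and pullbacks.

IV) *The framed pair of the interconnection.* Let
$$Z=Y\times(\mathbb{CP}^1)^\rho\times\Theta_1\times\dots\times\Theta_\rho .$$
A point of $Z$ specifies a system, complex lines $\ell_j\subset\mathbb C^2$, and points $\lambda_j$. Regard $W=\bigoplus_j\ell_j$ as a real bundle of rank $2\rho$. Define
$$Sw=(\lambda_jw_j)_j,\qquad Lw=\sum_j\operatorname{Re}w_j,\qquad \Pi w=\sum_j\operatorname{Re}\big(G(\lambda_j)w_j\big).$$
Then $\Pi S=A\Pi+BL$. The pair $(L,S)$ is observable, since every $S$-invariant subspace is a sum of some of the $\ell_j$, and $L$ is nonzero on each of them.

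For finite $z\in\mathbb H$, with the subscript $\mathbb C$ denoting complexification, put
$$\mathcal E_z=\frac{\{(w,x,u)\in W_{\mathbb C}\oplus\mathbb C^p\oplus\mathbb C^2:\ (z-A)x=Bu+\Pi w\}}{\{((z-S)w,\ \Pi w,\ Lw):\ w\in W_{\mathbb C}\}} .$$
The identity for $\Pi$ places the denominator inside the numerator. By the Hautus tests, their dimensions are $2\rho$ and $2\rho+2$. So $\mathcal E$ is a rank-two bundle, and for real $z$ the real vectors define $\mathcal E_{\mathbb R}$.

Outside the spectra of $A$ and $S$, the map
$$\tau(w,x,u)=u-L(z-S)^{-1}w$$
is an isomorphism $\mathcal E_z\to\mathbb C^2$. We use it to extend and frame $\mathcal E$ at $\infty$. This gives a map $\phi:Z\to\Omega\Lambda$. Let $\phi_0:Y\to\Omega\Lambda$ be its restriction for some fixed $(\ell,\lambda)$.

V) *Classes of degree above $\kappa$ vanish on each branch.* Let $\gamma\in H^d(\Omega\Lambda)$ with $d>\kappa$, and let $Z^\circ\subset Z$ be the open set where $\Pi$ is onto.

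On $Z^\circ$, choose a continuous $\Gamma:\mathbb R^2\to W$ with $\Pi\Gamma=B$, and put $F=S-\Gamma L$. Then $\Pi F=A\Pi$, so the rank-$\kappa$ bundle $K=\ker\Pi$ is $F$-invariant. Output injection and restriction preserve observability, so $(L|_K,F|_K)$ is observable. It defines a framed pair
$$\mathcal K_z=(K_{\mathbb C}\oplus\mathbb C^2)\big/\{((z-F)w,\ Lw):\ w\in K_{\mathbb C}\},$$
which is extended and framed at $\infty$ by $u\mapsto(0,u)$.

The map $(w,u)\mapsto(w-\Gamma u,0,u)$ induces a map $\mathcal K_z\to\mathcal E_z$ that respects the real structures. It is onto, because surjectivity of $\Pi$ gives every class a representative with $x=0$. Hence it is an isomorphism. In the two trivializations near $\infty$, it equals $I+L(z-S)^{-1}\Gamma$, which tends to $I$.

The two framed pairs are therefore isomorphic. By (T2), applied to the dual of $(L|_K,F|_K)$, the map $\phi|_{Z^\circ}$ factors through $\mathcal M_{\kappa,2}$ up to homotopy. By (3), $\phi^*\gamma$ vanishes on $Z^\circ$.

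Amplitudes may vanish, so a branch need not determine the lines $\ell_j$. We therefore consider all lines at once. The frequencies of branch $a$ define a map
$$f:V_a\times(\mathbb{CP}^1)^\rho\to Z .$$
Its domain is covered by $f^{-1}(Z^\circ)$ and the open sets $O_j=\{v_j\notin\ell_j\}$. Indeed, if $v_j\in\ell_j$ for all $j$, the range of $\Pi$ contains all $\operatorname{Re}g_j$ and $\operatorname{Im}g_j$.

The class $\xi_j=c_1(\mathbb C^2/\ell_j)$ generates $H^2$ of the $j$th factor. It vanishes on $O_j$, where $v_j$ gives a nowhere zero section. By (T1),
$$f^*\phi^*\gamma\cdot\xi_1\cdots\xi_\rho=0 .$$
The $\Theta_j$ are contractible and $\xi_j^2=0$, so this product equals $(\phi_0^*\gamma|_{V_a})\times\xi_1\cdots\xi_\rho$. The Künneth formula yields
$$\phi_0^*\gamma|_{V_a}=0\qquad\text{whenever }\deg\gamma>\kappa. \tag{5}$$

VI) *$\phi_0$ is essential on each factor of $Y$.* Vary one factor and fix the others. Let $\mu\in\mathbb H$ and $b$ be the eigenvalue and input row of the varying mode. Let $P$ be the orthogonal projector with $\ker P=\ker b$. The map from the factor to $P\in\mathbb{CP}^1$, or to $P\in\mathbb{RP}^1$, has degree $\pm2$.

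Deleting this mode gives a framed pair $\mathcal E'$ that is constant along the factor. Forgetting the mode is an isomorphism $\mathcal E\to\mathcal E'$ over $\mathbb H\setminus\{\mu\}$, and it preserves $\tau$ and the real structure.

Choose a frame $\Phi$ of $\mathcal E'$ equal to $\tau^{-1}$ near $\mu$ and at $\infty$. This is possible because $\mathbb H$ is a disc and $GL_2(\mathbb C)$ is connected. Let $\psi$ be the resulting loop.

Choose also a continuous $\beta:\mathbb H\to\mathbb C$ that equals $z-\mu$ near $\mu$, has no other zero, and equals $1$ at $\infty$. If $\mu$ is real, take $\beta=1$ outside a small half-disc on which $\Phi=\tau^{-1}$.

Near $\mu$, eliminating $w$ and the other modal coordinates identifies $\mathcal E_z$ with
$$\{(x_\mu,u):(z-\mu)x_\mu=bu\},$$
and $\tau$ with $u$. The map $h\mapsto(bh,\,M_P(z-\mu)h)$, $h\in\mathbb C^2$, is a frame of this space, also at $z=\mu$. Therefore $\Phi M_P(\beta)$ extends to a frame of $\mathcal E$ on all of $\mathbb H$. In this frame, the loop is
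$$z\longmapsto M_P\big(\beta(z)^{-1}\big)\psi(z),$$
extended by continuity at $\mu$ if $\mu$ is real.

If $\mu$ is nonreal, $\beta$ winds once along $\partial\mathbb H$. After reparametrizing $\beta$ and $\psi$, the family of loops is homotopic to $\psi$ concatenated with the first map in (4), or with its reverse.

If $\mu$ is real, the argument of $\beta$ changes by $\pi$ along a small half-circle around $\mu$. Hence the line $\beta(z)\mathbb R$ makes one half-turn along $\partial\mathbb H$. The family is then homotopic to $\psi$ with the second map in (4), or its reverse, inserted.

In both cases the family is essential. Thus $\phi_0^*\eta$ has a nonzero coefficient on every sphere factor, and $\phi_0^*\theta$ is nonzero on the circle. It follows that
$$\phi_0^*(\eta^k)\ne0\quad(n\text{ odd}),\qquad \phi_0^*(\theta\eta^k)\ne0\quad(n\text{ even}). \tag{6}$$

VII) *Counting branches.* If $n$ is odd, then $\kappa=2r+1$. By (5), $\phi_0^*\eta^{r+1}$ vanishes on each $V_a$. By (T1) and (6),
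$$N(r+1)>k=\lfloor n/2\rfloor .$$

If $n$ is even, then $\kappa=2r$. Apply (5) to $\theta\eta^r$ on $V_1$ and to $\eta^{r+1}$ on the other sets. By (T1), $\phi_0^*(\theta\eta^{N(r+1)-1})=0$. By (6),
$$N(r+1)>k+1=n/2 .$$

In both cases, $r\ge\lfloor n/(2N)\rfloor$. ∎

### E. Proof of Theorem 2

We work in CT. Let $\rho$ be the right-hand side of (2) and let $\kappa=2\rho-p$, so that $N(\kappa+1)>n(m-1)$. Fix $\lambda_j=\mathrm ij$, $j=1,\dots,\rho$. In steps I)–III), pairs are reachable but need not be Hurwitz.

I) *For nilpotent $A$, the non-spanning amplitudes have codimension at least $\kappa+1$.* If $\delta=1$, replace the pair, in this step only, by
$$\left(\begin{bmatrix}A&B\\0&0\end{bmatrix},\begin{bmatrix}0\\I\end{bmatrix}\right).$$
This pair is reachable and nilpotent, and its state transfer matrix is $G(z)/z$. So we may take the regressor to be a state of order $p$.

Let $J$ be a set of $l$ indices, and let $\chi(z)=\prod_{j\in J}(z^2+j^2)$. The columns of $G(\pm\mathrm ij)$, $j\in J$, span
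$$\chi(A)^{-1}\operatorname{im}[B,\dots,A^{2l-1}B],$$
whose dimension is at least $\min\{p,2l\}$.

Consider the real $c\ne0$ for which $c^\top G(\lambda_j)=0$ exactly when $j\in J$. Up to scale, they form a set that is empty or has dimension at most $p-2l-1$. For each such $c$, the equations $c^\top g_j=0$ impose $2(\rho-l)$ independent real conditions on $v$. All these sets are semialgebraic, so the codimension is at least
$$2(\rho-l)-(p-2l-1)=\kappa+1 .$$

II) *$N$ generic choices serve all nilpotent pairs.* By (T3), nilpotent pairs form, up to similarity, finitely many polynomial families with at most $n(m-1)$ parameters. For each pair, the tuples $(v^1,\dots,v^N)$ in which no member spans have codimension at least $N(\kappa+1)>n(m-1)$. Hence some tuple contains a spanning member for every nilpotent pair. Fix it.

III) *The same tuple serves all pairs with small spectral radius.* Otherwise, there are failing pairs whose spectral radii tend to zero. By similarity, normalize their Gramians $\sum_{h\ge0}A^hBB^\top(A^h)^\top$ to $I$. Then $AA^\top+BB^\top=I$, so a subsequence converges.

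The limit is nilpotent and satisfies the same identity. Iterating the identity shows that its Gramian is $I$, so it is reachable. Failure is a closed condition, which contradicts II). Thus the tuple serves all pairs with spectral radius at most some $\epsilon_0\in(0,1)$.

IV) *Rescaling.* For $\Sigma\in\mathbb L$, let $s>0$ be the spectral radius of $A$ divided by $\epsilon_0$. It is continuous and invariant, and
$$(\mathrm ijsI-A)^{-1}B=(\mathrm ijI-A/s)^{-1}(B/s).$$
Let branch $a$ use frequencies $js$ and amplitudes $v^a$ on the open set where they span. By III), these sets cover $\mathbb L$, and Lemma 1 ii) applies.

If the eigenvalues lie in a compact subset of the stability region, the CT spectral radius is bounded, also after the transformation of Appendix VI-B. Then $s$ can be taken constant. ∎

### F. Proof of Theorem 3

Consider an invariant design, and put $\kappa=2\rho-p$ and $r=\rho-\lceil p/2\rceil$. By invariance, the design applies to any stable family $X$ over a manifold $Y$, whether or not $X$ is trivial. It gives an open cover $V_1,\dots,V_N$ of $Y$.

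On $V_a$, the real and imaginary parts of the $g_j$ are $2\rho$ sections spanning $X\oplus\mathbb R^{\delta m}$. Their kernel is a rank-$\kappa$ stable inverse of $X$. By the Whitney formulas [19], the inverse Stiefel–Whitney classes $\bar w_j(X)$ vanish on $V_a$ for $j>\kappa$. The inverse rational Pontryagin classes $\bar p_j(X)$ vanish there for $2j>\kappa$.

Below, $h_j$ is the sum of all monomials of degree $j$. All modes have fixed, distinct, stable eigenvalues.

I) *Complex modes.* Let $k=\lfloor n/2\rfloor$, which we may assume positive, and let $Y=(\mathbb{CP}^{m-1})^k$. Attach to each factor a complex mode with state bundle $\mathcal O(1)$, whose input row is given by the homogeneous coordinates. If $n$ is odd, add a fixed real mode.

In $H^*(Y)=\mathbb Q[\xi_1,\dots,\xi_k]/(\xi_1^m,\dots,\xi_k^m)$, the total Pontryagin class of $X$ is $\prod_l(1+\xi_l^2)$. Hence
$$\bar p_j=(-1)^jh_j(\xi_1^2,\dots,\xi_k^2).$$
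Since $2(r+1)>\kappa$, (T1) gives $\bar p_{r+1}^{\,N}=0$. But $h_{r+1}^N$ contains every monomial of degree $N(r+1)$ with a positive coefficient. Therefore $N(r+1)>k\lfloor(m-1)/2\rfloor$, which is i).

II) *Real modes.* Let $Y=(\mathbb{RP}^{m-1})^n$, with one real mode for each factor, defined in the same way. In $H^*(Y;\mathbb F_2)=\mathbb F_2[\xi_1,\dots,\xi_n]/(\xi_1^m,\dots,\xi_n^m)$, we have $\bar w_j=h_j(\xi_1,\dots,\xi_n)$.

Let $q=\lfloor(m-1)/N\rfloor$. Since $N$ is a power of two,
$$\bar w_{nq}^{\,N}=h_{nq}(\xi_1^N,\dots,\xi_n^N).$$
This class contains the nonzero monomial $(\xi_1\cdots\xi_n)^{Nq}$. By (T1), $nq\le\kappa$, which is ii). ∎
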